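# A short proof of the null limit of a data driven deconvolution test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pommeret proposed a data driven test for the distribution of a variable observed with additive noise. His main result gives a Chi-squared null limit under a condition on the eigenvalues of a covariance matrix. We prove it by one application of Markov's inequality. The proof requires only that the maximal number of components satisfy $\log k(n)=o(\log n)$, which is implied by the eigenvalue condition. It also avoids a trace bound used in the original argument, which fails for orthonormal bases in the continuous case. An example shows that no weaker condition on $k(n)$ works for all bases.

## Contents

1. Introduction
2. Method
3. Some particular cases
4. Illustration
5. Appendix: Completing the basis

## 1. Introduction

Suppose that we observe

$$X=Y+Z, \tag{1.1}$$

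where the noise $Z$ has a known distribution and is independent of $Y$. To test whether $Y$ has a given density, Pommeret (7) compares the first $k$ empirical coefficients of the density of $X$ with their null values, through a quadratic form $T_k$. The rule of Schwarz (9) then selects an index $S_n\le k(n)$, where $n$ is the sample size. Proposition 2.1 of (7), the main result of that paper, states that $T_{S_n}$ has a $\chi^2_1$ limit under the null hypothesis.

Statistics of this type go back to the smooth test of Neyman (6). The data driven choice of $k$ is due to Ledwina (5), and a growing bound $k(n)$ was studied by Kallenberg and Ledwina (2). For deconvolution, Langovoy (3) obtained the $\chi^2_1$ limit with a fixed bound on $k$. In (4) he treats a growing bound for general quadratic forms, assuming tail bounds for the $T_k$ that can be summed over $k$.

The difficulty is to show that $\mathbb P(S_n\ge2)\to0$. The proof in (7) splits this event according to the value of $S_n$. It bounds each $T_k$ using a smallest eigenvalue, bounds the traces of the covariance matrices uniformly in $k$, applies Markov's inequality for each $k$, and sums using the monotonicity of the eigenvalues. The trace bound is not among the hypotheses and does not follow from them (see Section 3.2). These comments concern the arXiv text (7); we have not consulted the later article (8).

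We show instead that $S_n\ge2$ forces a single nonnegative variable, with mean at most $1+\log k(n)$, to exceed $\log n$. There is no union bound, no trace bound and no tail estimate for the individual $T_k$. Eigenvalues appear only when we check that the hypothesis of (7) implies ours.

Both ingredients are classical. Writing a smooth statistic as a sum of squared components is the idea of (6). Weighting the increments of a sequence is the idea of the Hájek–Rényi inequality, in the form given by Chow (1); we need only the case of a nondecreasing sequence, which takes one line. We do not know of an earlier use of this argument for the selection rule. No result of these papers is assumed below.

Section 2 contains the statement and its complete proof. The rest is complementary: Section 3 compares the range of the two proofs, and Section 4 shows that the growth condition is sharp.

## 2. Method

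Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of $X$. Write $f$ for the density of $Y$ and consider the hypothesis $H_0: f=f_0$. Densities are taken with respect to Lebesgue or counting measure. All probabilities and expectations are computed under $H_0$.

As in (7), let $\mu$ be a probability measure with density $m$, and let $Q_0,Q_1,\dots$ be an orthogonal basis of $L^2(\mu)$. Put

$$\alpha_j=\mathbb E\big(Q_j(X)m(X)\big),\qquad V_j=Q_jm-\alpha_j,\qquad \widehat b_j=\frac1{\sqrt n}\sum_{i=1}^nV_j(X_i).$$

The vector $B_k=(\widehat b_1,\dots,\widehat b_k)^T$ has covariance matrix

$$\Sigma_k=\big(\mathbb E(V_j(X)V_l(X))\big)_{1\le j,l\le k},$$

which does not depend on $n$. As the definition of the test requires, each $\Sigma_k$ is supposed finite and invertible. Given a sequence of positive integers $k(n)$, define

$$T_k=B_k^T\Sigma_k^{-1}B_k,\qquad S_n=\min\Big\{\underset{1\le k\le k(n)}{\operatorname{argmax}}\,(T_k-k\log n)\Big\}. \tag{2.1}$$

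**Proposition 2.1.** *Under $H_0$, for every $n\ge2$,*

$$\mathbb P(S_n\ge2)\le\frac{1+\log k(n)}{\log n}. \tag{2.2}$$

*Hence $T_{S_n}$ converges in distribution to $\chi^2_1$ whenever $\log k(n)=o(\log n)$. In particular, this holds under the hypothesis of (7),*

$$\frac{\log k(n)}{\lambda_{k(n)}}=o(\log n), \tag{2.3}$$

*where $\lambda_k$ is the smallest eigenvalue of $\Sigma_k$.*

Condition (2.3) is written with $o_{\mathbb P}$ in (7). The meaning is the same, since its terms are not random.

*Proof.* Apply the Gram–Schmidt process to $V_1,V_2,\dots$ with respect to the law of $X$. This gives centred orthonormal functions $\phi_1,\phi_2,\dots$. Put $\xi_j=n^{-1/2}\sum_{i=1}^n\phi_j(X_i)$. Then $(\xi_1,\dots,\xi_k)^T=G_kB_k$ for a square matrix $G_k$ with $G_k\Sigma_kG_k^T=I$, that is, $G_k^TG_k=\Sigma_k^{-1}$. Therefore

$$T_k=\xi_1^2+\dots+\xi_k^2,\qquad \mathbb E(\xi_j^2)=1 .$$

If $S_n=k\ge2$, then $T_k-k\log n\ge T_1-\log n$, and so

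$$\log n\;\le\;\frac{\xi_2^2+\dots+\xi_k^2}{k-1}\;\le\;\sum_{j=2}^{k(n)}\frac{\xi_j^2}{j-1}. \tag{2.4}$$

The last sum does not depend on $k$, and its mean is $\sum_{j=2}^{k(n)}1/(j-1)\le1+\log k(n)$. Markov's inequality gives (2.2).

If $\log k(n)=o(\log n)$, it follows that $T_{S_n}=\xi_1^2$ with probability tending to one, and $\xi_1^2$ converges in distribution to $\chi^2_1$ by the Central Limit Theorem. Finally, (2.3) implies $\log k(n)=o(\log n)$, because $\lambda_k$ is at most the first diagonal entry of $\Sigma_k$, which is the constant $\mathbb E(V_1(X)^2)$. □

**Remark 2.1.** Applying Markov's inequality separately for each $k$, to the middle term of (2.4), would give only $(k(n)-1)/\log n$. That method counts $\xi_j^2$ again for every $k\ge j$. The last sum in (2.4) counts it once, with its largest weight.

## 3. Some particular cases

The proof in (7) uses the assertion

$$\operatorname{Trace}(\Sigma_k)\le M\quad\text{for all }k, \tag{3.1}$$

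with $M$ constant. Whenever (3.1) holds we have $\lambda_k\le M/k$, so that (2.3) forces

$$k(n)\log k(n)=o(\log n). \tag{3.2}$$

An argument based on (3.1) therefore reaches only sequences $k(n)=o(\log n)$, however the $Q_j$ are normalised. Proposition 2.1 holds for every normalisation and allows any $k(n)=n^{o(1)}$.

In this section we assume, as in (7), that $\mu$ dominates the law of $X$ and that the density $h$ of $X$ belongs to $L^2(\mu)$. We take the $Q_j$ orthonormal, as required for the expansion $h=\sum_j\alpha_jQ_j$ used there. Then $\sum_j\alpha_j^2<\infty$ and

$$\operatorname{Trace}(\Sigma_k)=\mathbb E\Big(m(X)^2\sum_{j=1}^kQ_j(X)^2\Big)-\sum_{j=1}^k\alpha_j^2. \tag{3.3}$$

### 3.1. Continuous case

When $\mu$ has no atoms, (3.1) always fails. Indeed, suppose that $\sum_{j\ge0}Q_j^2\le C$ on a set of positive measure, and choose a subset $A$ with $0<\mu(A)<1/C$. Parseval's identity and the Cauchy–Schwarz inequality give

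$$\mu(A)=\sum_{j\ge0}\Big(\int_AQ_j\,d\mu\Big)^2\le\mu(A)\int_A\sum_{j\ge0}Q_j^2\,d\mu\le C\mu(A)^2,$$

a contradiction. Hence $\sum_{j\ge1}Q_j(X)^2=\infty$ almost surely. Since $m(X)>0$ almost surely, (3.3) tends to infinity by monotone convergence. This applies to the Laguerre and Legendre bases of (7).

### 3.2. Continuous bounded case

Condition (2.3) can hold far outside the range (3.2). Let $\mu$ be uniform on $(0,1)$, and let $Y$ and $Z$ both have the density

$$f_0(y)=\frac1{\pi\sqrt{y(1/2-y)}},\qquad 0<y<1/2.$$

Since $f_0\in L^{4/3}$, Young's inequality shows that $h=f_0*f_0\in L^2(\mu)$. For $0<x<1/2$,

$$h(x)\ge\frac2{\pi^2}\int_0^x\frac{dy}{\sqrt{y(x-y)}}=\frac2\pi .$$

The same bound holds on $(1/2,1)$, because $h$ is symmetric about $1/2$.

Take any orthonormal basis of bounded functions with $Q_0=1$, for instance the normalised Legendre polynomials. For a unit vector $u\in\mathbb R^k$, put $q=\sum_{j=1}^ku_jQ_j$ and $c=\mathbb E(q(X))$. Then

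$$u^T\Sigma_ku=\int_0^1(q-c)^2h\,dx\ge\frac2\pi(1+c^2)\ge\frac2\pi .$$

Thus $\lambda_k\ge2/\pi$ for all $k$, and (2.3) is equivalent to $\log k(n)=o(\log n)$. For example, $k(n)=\lfloor e^{\sqrt{\log n}}\rfloor$ satisfies (2.3) but not (3.2). This case belongs to the statement in (7) and is covered by Proposition 2.1, but not by the original proof.

### 3.3. Discrete case

If $m(x)=\mu(\{x\})>0$, Parseval's identity for the indicator of $\{x\}$ reads $m(x)^2\sum_{j\ge0}Q_j(x)^2=m(x)$. By (3.3), the bound (3.1) holds with $M=1$, and the argument of (7) applies. Here Proposition 2.1 enlarges the admissible range from at most (3.2) to $k(n)=n^{o(1)}$.

### 3.4. Dependent case

The proof of Proposition 2.1 never uses the independence of $Y$ and $Z$. It therefore covers the extension in (7) where $H_0$ specifies the conditional law of $Y$ given $Z$. One only has to compute $\alpha_j$ and $\Sigma_k$ under the resulting law of $X$.

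## 4. Illustration

For particular bases $k(n)$ may grow like a power of $n$; see (2) and (4) for tests of uniformity. The next result shows that this is impossible in the generality of Proposition 2.1. Since $\lambda_k\ge2/\pi$ in the example, it also shows that $o(\log n)$ cannot be replaced by $O(\log n)$ in (2.3).

**Proposition 4.1.** *Consider the model of Section 3.2, and suppose that $\limsup_n\log k(n)/\log n>0$. There is an orthonormal basis of bounded functions, with $Q_0=1$, for which $T_{S_n}$ is not bounded in probability under $H_0$.*

*Proof.* Choose $\varepsilon>0$ such that $k(n)\ge n^{2\varepsilon}$ for infinitely many $n\ge2$. Put

$$I_n=\{j\in\mathbb N: n^{\varepsilon}<j\le n^{2\varepsilon}\},\qquad p_n=\sum_{j\in I_n}\frac1{jn\log n},$$

so that $np_n\to\varepsilon$. Among these $n$, choose an infinite set $N$ so sparse that $\sum_{n\in N}p_n<1$ and that the blocks $I_n$, $n\in N$, are disjoint and omit infinitely many positive integers. Let $J$ be the union of these blocks.

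The law of $|X-1/2|$ has no atoms. Hence there are disjoint sets $A_j\subset(0,1)$, $j\in J$, each symmetric about $1/2$, with

$$\mathbb P(X\in A_j)=\frac1{jn\log n}\qquad(j\in I_n,\ n\in N).$$

For $j\in J$ define

$$Q_j(x)=\mu(A_j)^{-1/2}\operatorname{sign}(x-1/2)\,\mathbf 1_{A_j}(x). \tag{4.1}$$

Together with $Q_0=1$ these functions are orthonormal, and the Appendix completes them to a basis of bounded functions. By the symmetry of $h$, we have $\alpha_j=0$ for $j\in J$.

Let $n\in N$. With probability $np_n(1-p_n)^{n-1}$, which tends to $\varepsilon e^{-\varepsilon}>0$, exactly one observation falls in $\bigcup_{j\in I_n}A_j$. On this event, let $A_j$ be the set containing it. The Cauchy–Schwarz inequality gives

$$T_j\ge\frac{\widehat b_j^{\,2}}{\mathbb E(V_j(X)^2)}=\frac1{n\,\mathbb P(X\in A_j)}=j\log n .$$

Since $j\le k(n)$, the maximum in (2.1) is nonnegative. Thus $T_{S_n}\ge S_n\log n\ge\log n$ on this event, which proves the claim. □

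## 5. Appendix: Completing the basis

Let $E$ be the closed span in $L^2(0,1)$ of $1$ and the functions (4.1). For a bounded function $g$ and $j\in J$,

$$|\langle g,Q_j\rangle Q_j|\le\|g\|_\infty\mathbf 1_{A_j}.$$

The $A_j$ are disjoint, so the projection of $g$ on $E$ is bounded by $2\|g\|_\infty$. The projections of $1,x,x^2,\dots$ on $E^\perp$ are therefore bounded, and they span a dense subspace of $E^\perp$.

The Gram–Schmidt process, with dependent terms discarded, turns them into an orthonormal basis of $E^\perp$ consisting of bounded functions. This basis is infinite, since $E^\perp$ contains every square integrable function that is symmetric about $1/2$ and has integral zero. We index it by the positive integers outside $J$.
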